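# Infinite Width Graph Neural Networks on All Graphs at Once: the Sharp Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Neural Tangent Kernel (GNTK) describes a Graph Neural Network on a fixed graph in the limit of infinite width. We prove that a single random ReLU network of finite width $m$ matches this kernel on all graphs simultaneously. For $d$ input features, the relative error is $O((d/m)^{1/3}\log^2 m)$, uniformly over the number of nodes, the features and all nonnegative aggregation matrices. No normalization or degree bound is needed. The exponent $1/3$ is optimal at every depth $L\ge4$ and every $d\geq 2$, already on forests with the Kipf–Welling normalization. The Gaussian Process covariance converges faster, with exponent $1/2$. The GNTK estimate persists during Gradient Descent, so a trained network agrees with the kernel predictor on every test graph. The upper bounds also cover Skip-Concatenate Connections and graph-level tasks.

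**Contents.** 1 Introduction · 2 Related Work · 3 Uniform Infinite Width Limits · 4 Discussion & Conclusion · A Appendix

## 1 Introduction

A Graph Neural Network (GNN) in the sense of Kipf and Welling (2017) applies the same weights to graphs of any size. Its infinite width behaviour is described by a Neural Tangent Kernel (NTK; Jacot et al., 2018). Cobanoglu (2023, Theorem 3.4) derives this kernel for node-level tasks. That theorem fixes the graph, sends the widths to infinity one after another, and concerns only the initialization. It does not say whether a given finite network is close to its limit on the graphs it will later meet.

We answer this question for ReLU networks. Our contributions are:

- a finite width version of the theorem, valid for all graphs at once and in a ball around the initialization (Theorem 3.2);
- a lower bound with the same exponent (Theorem 3.3);
- a training guarantee with no explicit dependence on the number of unlabeled nodes or the size of the test graph (Corollary 3.4).

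### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. Layer indices are superscripts. The activation is $\sigma(x)=\max(x,0)$, with $\dot\sigma(x)=1_{x>0}$. Constants $C,c>0$ may change between occurrences. Unless stated otherwise, they depend only on the depth $L\ge2$ and the scales $\sigma_w>0$, $\sigma_b\ge0$.

A *graph* is a pair $(A,X)$ with $A\in[0,\infty)^{n\times n}$ and $X\in\mathbb R^{d\times n}$, for any $n$. This includes the 0-1 adjacency matrix, mean aggregation and the Kipf–Welling matrix. The last has entries $((\deg i+1)(\deg j+1))^{-1/2}$ on the edges and the diagonal.

### 1.2 What aggregation changes

In a Fully-Connected Net, the input to a hidden layer is a function of $d$ coordinates. In a GNN it is a nonnegative combination of arbitrarily many feature vectors. These combinations fill a cone whose dimension can be as large as the width, so counting dimensions gives no uniform bound.

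The unit vectors of this cone nevertheless have Gaussian width $O(\sqrt d)$, which is the basis of the upper bound. The large dimension is the source of the lower bound. By choosing edge weights, one can switch off nearly $m^{2/3}$ neurons while hardly changing the limiting kernel.

## 2 Related Work

Du et al. (2019) introduced the GNTK for graph-level tasks. Node-level kernels were studied by Sabanayagam et al. (2021), Niu et al. (2023) and Cobanoglu (2023), and Ayday et al. (2026) derive Gaussian Process limits for graph transformers. For a fixed graph, simultaneous width limits follow from Yang (2020). Agazzi et al. (2026) prove an $m^{-1/2}$ rate for the forward kernels of tensor programs, with a constant that depends on the program and hence on the graph. Qin et al. (2023) compare a trained GNN with GNTK regression, with a node-level width requirement that grows as $n^{10}$. Krishnagopal and Ruiz (2023) study the GNTK along sequences converging to a graphon. We know of no earlier width bound that holds over all graphs simultaneously.

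For Fully-Connected Nets, Xu and Zhu (2024) prove uniform convergence of the ReLU NTK on the sphere with exponent $1/6$. Zhou et al. (2026) obtain exponent $1/2$ for smooth activations. Both results concern a finite-dimensional input set.

The ReLU gates of one layer form a random hyperplane tessellation (Plan and Vershynin, 2014). Dirksen, Mendelson and Stollenwerk (2022) showed that accuracy $\delta$ can require order $\delta^{-3}$ shifted hyperplanes, and Dirksen and Strachan (2025) treat the spherical problem. This phenomenon underlies our exponent, and we do not claim it as new. Our task is to show that graphs realize it even with two input features, and that depth does not worsen it.

Several other techniques are borrowed. Giryes et al. (2016) follow the Gaussian width through random ReLU layers. Lemma A.1(b) is related to the optimistic rates of Srebro et al. (2010). Its proof uses Maurey's sampling method, as in Schapire et al. (1998), and a symmetrization in the style of Panchenko (2003). Counting the gates that flip near initialization follows Allen-Zhu et al. (2019). The induction for Corollary 3.4 is the usual one (Arora et al., 2019).

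## 3 Uniform Infinite Width Limits

### 3.1 Recap: the network and its kernels

**Definition 3.1 (Graph Neural Network).** Let $d_0=d$, $d_1=\dots=d_{L-1}=m$ and $d_L=1$. Set $G^0=X$ and
$$F^l=\Big(\frac{\sigma_w}{\sqrt{d_{l-1}}}W^lG^{l-1}+\sigma_b\,b^l\mathbf 1^T\Big)A^T,\qquad G^l=\sigma(F^l).$$
The matrices $V^l=(W^l,b^l)$ are initialized with independent $N(0,1)$ entries. The output at node $i$ is $f_i=F^L_i$.

Column by column, this reads
$$g_j^l=\big(\sigma_wG_j^l/\sqrt{d_l},\ \sigma_b\big),\qquad h_i^l=\sum_jA_{ij}g_j^{l-1},\qquad F_i^l=V^lh_i^l .$$
Quantities without a parameter argument $\theta$ are evaluated at initialization.

The limiting kernels start from $\Lambda^0=\sigma_w^2X^TX/d+\sigma_b^2\mathbf{11}^T$. With $K^l=A\Lambda^{l-1}A^T$ and $u\sim N(0,K^l)$, they are
$$\Lambda^l=\sigma_w^2\,\mathbb E[\sigma(u)\sigma(u)^T]+\sigma_b^2\mathbf{11}^T,\qquad \dot\Lambda^l=\sigma_w^2\,\mathbb E[\dot\sigma(u)\dot\sigma(u)^T],$$
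$$\Theta^1=K^1,\qquad \Theta^{l+1}=A\big(\Lambda^l+\dot\Lambda^l\odot\Theta^l\big)A^T. \tag{1}$$
The printed statement in Cobanoglu (2023) has an extra $\sigma_b^2$ in $\dot\Lambda^l$ and omits $A$ and $1/d$ in the base case. We use the form given by the chain rule.

Put $s_i^l=(K^l_{ii})^{1/2}$ and $s_i=s_i^L$. Since $s_i^2\le\Theta^L_{ii}\le Cs_i^2$ (Section A.2), errors measured against $s_is_j$ are relative errors.

A single parameter $D\ge d$ controls both the failure probability and the distance from initialization. We assume, with $C$ sufficiently large,
$$m\ge3,\qquad m\ge CD\log^6m. \tag{2}$$

### 3.2 Graph Neural Networks

#### 3.2.1 Gaussian Process

Let $\hat K^l_{ij}=\langle h_i^l,h_j^l\rangle$. Given the hidden layers, the output is a centered Gaussian vector with covariance $\hat K^L$.

**Theorem 3.1 (Uniform Gaussian Process covariance).** *Assume (2). With probability at least $1-Ce^{-D}$, for every graph, all nodes $i,j$ and all $l\le L$,*
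$$|\hat K^l_{ij}-K^l_{ij}|\le C\sqrt{D/m}\,(\log m)^{5/2}\,s_i^ls_j^l .$$

*Proof sketch.* We control all quadratic forms of $\hat K^l$, in a distance for which one layer is a Lipschitz map. This also controls the angles between nodes with exponent $1/3$. The entrywise bound alone would give only $1/4$. The full proof is in A.4.

#### 3.2.2 Graph Neural Tangent Kernel

Let $\mathcal B$ be the set of parameters $\theta$ with $\|V^l(\theta)-V^l\|\le\sqrt D$ for all $l$.

**Theorem 3.2 (Uniform GNTK).** *Assume (2). With probability at least $1-Ce^{-D}$, for every graph, all nodes $i,j$ and all $\theta,\theta'\in\mathcal B$,*
$$\big|\langle\nabla f_i(\theta),\nabla f_j(\theta')\rangle-\Theta^L_{ij}\big|\le\gamma\,s_is_j,\qquad \gamma=C\,(D/m)^{1/3}\log^2m .$$

In particular, the graph may be chosen after seeing the weights.

*Proof sketch.* The kernel is a sum over pairs of paths of quadratic forms in the last layer. The traces of these forms concentrate strongly enough for a union bound over every possible gate pattern. This removes the dependence between the forward and backward passes. Chaining then compares each form with its trace. The full proof is in A.5.

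**Theorem 3.3 (Optimality of the exponent).** *Fix $L\ge4$ and $d\ge2$. With probability tending to one as $m\to\infty$, there are a graph and nodes $i,j$ such that*
$$\big|\langle\nabla f_i,\nabla f_j\rangle-\Theta^L_{ij}\big|\ge m^{-1/3}(\log m)^{-C}s_is_j>0 .$$
*Here $C$ may depend on $d$. The graph has unit features. It can be taken either with row-stochastic $A$ and $O(m^{3/4})$ nodes, or as an undirected forest with its Kipf–Welling matrix.*

The proof is in A.6. We also show there that uniform convergence fails if $A$ may have negative entries, and that a small uniform error requires $m>d$.

#### 3.2.3 Gradient Descent

Let $T$ be a set of $N$ labeled nodes and suppose $\lambda=\lambda_{\min}(\Theta^L_{TT})>0$. Put $\zeta=N\max_{a\in T}s_a^2/\lambda$. Run Gradient Descent on $\frac12|f_T-y|^2$ with step size $0<\alpha\le1/\|\Theta^L_{TT}\|$, and write $r_k=f_T(\theta_k)-y$. The kernel iteration is
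$$\bar f_{i,0}=f_i,\qquad \bar f_{i,k+1}=\bar f_{i,k}-\alpha\,\Theta^L_{iT}(\bar f_{T,k}-y).$$
For a node $i$ of another graph, $\Theta^L_{iT}$ is computed on the disjoint union.

**Corollary 3.4.** *On the event of Theorem 3.2, suppose $D\ge C\zeta|r_0|^2/\lambda$ and $\gamma\zeta\le1/2$. Then $|r_k|\le(1-\alpha\lambda/2)^k|r_0|$, and every node $i$ of every graph satisfies*
$$\sup_{k\ge0}|f_i(\theta_k)-\bar f_{i,k}|\le C\gamma\,\zeta^{3/2}\lambda^{-1/2}|r_0|\,s_i .$$

The proof is in A.7. Cobanoglu (2023) reports simulations in which the 0-1 adjacency matrix does not follow NTK theory. For ReLU networks, Theorem 3.2 gives this matrix the same relative error bound as any normalized one. Normalization enters through the limiting kernel, and hence through the admissible step size and the conditions of the corollary.

### 3.3 Skip-Concatenate Graph Neural Network

In this architecture $G^l$ stacks $\sigma(F^l)$ on top of $F^l$, and all layers after the first use the factor $\sigma_w/\sqrt{2m}$.

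**Corollary 3.5.** *Theorems 3.1 and 3.2 and Corollary 3.4 hold for this network, with (1) computed from*
$$\Lambda^l=\tfrac{\sigma_w^2}2\big(\mathbb E[\sigma(u)\sigma(u)^T]+K^l\big)+\sigma_b^2\mathbf{11}^T,\qquad \dot\Lambda^l=\tfrac{\sigma_w^2}2\big(\mathbb E[\dot\sigma(u)\dot\sigma(u)^T]+\mathbf{11}^T\big).$$

The proof is in A.8.

### 3.4 Graph Regression/Classification

Sum and mean pooling produce outputs $\sum_ia_if_i$ with $a\ge0$. For two graphs with pooling vectors $a,a'$, apply Theorem 3.2 to their disjoint union. The tangent kernel of the pooled outputs differs from $a^T\Theta^La'$ by at most
$$\gamma\sum_ia_is_i\sum_ja'_js_j\le C\gamma\,(a^TK^La)^{1/2}(a'^TK^La')^{1/2}.$$
The inequality follows from $s_i\le\sum_jA_{ij}(\Lambda^{L-1}_{jj})^{1/2}$ and (4) below. The graph-level kernel therefore converges at the same rate, uniformly over pairs of graphs.

## 4 Discussion & Conclusion

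At fixed depth, width $\tilde O(d/\gamma^3)$ suffices for one random ReLU network to reproduce the GNTK to relative accuracy $\gamma$ on every graph. From depth four on, the power of $\gamma$ cannot be lowered.

We have not optimized the logarithms or tracked the dependence on $L$. We do not claim that the exponent is optimal for $L\le3$, or that the joint dependence on $d$ and $\gamma$ is optimal. The proof uses the homogeneity of the ReLU, and other activations and attention layers are not covered.

## A Appendix

### A.1 Conventions and standard tools

Write
$$\ell=\log m,\qquad\varepsilon=\sqrt{D/m},\qquad\delta=\varepsilon^{2/3}.$$
By (2), $\delta\ell^2$ and $\varepsilon\ell^3$ are smaller than any constant we need. "With high probability" means with probability at least $1-Ce^{-D}$. The Gaussian width of a set is $\omega(S)=\mathbb E\sup_{h\in S}|\langle g,h\rangle|$, with $g$ standard Gaussian.

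We use Gaussian concentration, symmetrization, contraction, and the Bernstein and Sudakov–Fernique inequalities. These and the first three facts below are in Vershynin (2018). The last is from Tropp (2012).

- For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-ct^2}$.
- (Sudakov) A set $S$ contains an $r$-net of size at most $\exp(C\omega(S)^2/r^2)$.
- (Hanson–Wright) With probability at least $1-2e^{-x}$, we have $|g^TQg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x)$.
- (Matrix Chernoff) Suppose independent positive semidefinite $N\times N$ matrices have norm at most $B$ and expected sum $\succeq\tau I$. Then their sum is $\succeq\tau I/2$ with probability at least $1-Ne^{-\tau/(8B)}$.

### A.2 Limiting kernels and derivatives

Let $K$ have standard deviations $s_i>0$ and correlation matrix $R$, and let $u\sim N(0,K)$. The arc-cosine formulas (Cho and Saul, 2009) are
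$$\Phi(K)_{ij}:=\mathbb E\,\sigma(u_i)\sigma(u_j)=s_is_j\kappa(R_{ij}),\qquad \mathbb E\,\dot\sigma(u_i)\dot\sigma(u_j)=\frac{\pi-\arccos R_{ij}}{2\pi}, \tag{3}$$
where $\kappa(0)=1/(2\pi)$, $\kappa'(0)=1/4$ and $\kappa''(r)=1/(2\pi\sqrt{1-r^2})$. Hence $\kappa(r)=\sum_kc_kr^k$ with $c_k\ge0$ and $\kappa(1)=1/2$. Moreover, $c_k\asymp k^{-5/2}$ for even $k\ge2$, and $c_k=0$ for odd $k\ge3$.

Keeping only the term $c_0$ gives $\Lambda^l\succeq\sigma_w^2s^l(s^l)^T/(2\pi)+\sigma_b^2\mathbf{11}^T$ for $l\ge1$. Also $\Lambda^l_{jj}=\sigma_w^2(s_j^l)^2/2+\sigma_b^2$. Thus every vector $a\ge0$ satisfies
$$c\sum_ja_js_j^l\le\sum_ja_j(\Lambda^l_{jj})^{1/2}\le C\,(a^T\Lambda^la)^{1/2}. \tag{4}$$
If $a$ is row $i$ of $A$, the right side is $Cs_i^{l+1}$.

A *path* from node $i$ to layer $l$ is a sequence $p=(p_L=i,\dots,p_l)$, with weight $A_p=\prod_{r=l}^{L-1}A_{p_{r+1}p_r}$. Iterating (4) gives
$$\sum_pA_ps^l_{p_l}\le Cs_i. \tag{5}$$

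Let $v=(W^L)^T$ and $\bar W^r=W^r/\sqrt m$. For a tuple $\Sigma=(\Sigma^l,\dots,\Sigma^{L-1})$ of diagonal 0-1 matrices, define
$$M(\Sigma)=\sigma_w^{L-l}\,\Sigma^l(\bar W^{l+1})^T\Sigma^{l+1}\cdots(\bar W^{L-1})^T\Sigma^{L-1}.$$
A path has gates $\Sigma_p^r=\operatorname{diag}\dot\sigma(F^r_{p_r})$. Put $\beta_p=M(\Sigma_p)v/\sqrt m$ if $l<L$, and $\beta_p=1$ if $l=L$. The chain rule gives $\nabla_{V^l}f_i=\sum_pA_p\beta_p(h^l_{p_l})^T$. Therefore, with $p,q$ running over paths from $i,j$ to layer $l$,
$$\langle\nabla f_i(\theta),\nabla f_j(\theta')\rangle=\sum_{l}\sum_{p,q}A_pA_q\,\langle\beta_p(\theta),\beta_q(\theta')\rangle\,\langle h^l_{p_l}(\theta),h^l_{q_l}(\theta')\rangle. \tag{6}$$
Unrolling (1) gives
$$\Theta^L_{ij}=\sum_l\sum_{p,q}A_pA_q\Big(\prod_{r=l}^{L-1}\dot\Lambda^r_{p_rq_r}\Big)K^l_{p_lq_l}. \tag{7}$$
By (5) and (7), $|\Theta^L_{ij}|\le Cs_is_j$. By (1) and the Schur product theorem, $\Theta^L\succeq K^L$.

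### A.3 One random layer

Fix a set $S$ of unit vectors in dimension at most $m+1$, with $\omega(S)\le C_0\sqrt D$. Constants in this section may depend on $C_0$. Let $V$ have independent standard Gaussian rows $w_1,\dots,w_m$.

Let $P$ be the standard Gaussian measure, $P_m$ the empirical measure of the rows, and $\mu=P+P_m$. A measure used as a subscript denotes the corresponding $L^2$ norm. Put $\sigma_h(w)=\sigma(\langle w,h\rangle)$ and $\chi(h)=\dot\sigma(Vh)$.

For $j\ge0$, fix a $2^{-j}$-net of $S$ of size at most $\exp(CD4^j)$. Let $\pi_jh$ be a nearest net point, and set $\pi_{-1}h=0$. Let $J$ and $J'$ be the largest integers with $2^{-J}\ge\delta$ and $2^{-J'}\ge\varepsilon$. Then $J\le J'\le C\ell$.

**Lemma A.1.** *With high probability, the following hold for all $h,h',h_i\in S$.*

*(a) $\|V\|\le C\sqrt m$ and $P_m\sigma_h\ge1/4$.*

*(b) Every finite sum $f=\sum_ia_i\sigma_{h_i}$ satisfies*
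$$\big|\|f\|_{P_m}^{3/2}-\|f\|_P^{3/2}\big|\le C\varepsilon\ell^{5/2}\Big(\sum_i|a_i|\Big)^{3/2}.$$

*(c) For $1\le j\le J$, the vectors $\chi(\pi_jh)$ and $\chi(\pi_{j-1}h)$ differ in at most $C2^{-j}m$ entries. If $|y-Vh|\le C_0\sqrt D$, then $\dot\sigma(y)$ and $\chi(\pi_Jh)$ differ in at most $C\delta\ell m$ entries.*

*(d) $\big|\langle\chi(\pi_Jh),\chi(\pi_Jh')\rangle/m-(\pi-\angle(h,h'))/(2\pi)\big|\le C\delta$.*

*Proof.* There are at most $\exp(CD4^j)$ pairs $(\pi_jh,\pi_{j-1}h)$. All tail bounds at level $j$ are applied with failure probability $\exp(-C'D4^j)$, with $C'$ large. This permits a union bound over pairs and levels.

**Part (a).** The norm bound is standard. Symmetrization, contraction and Gaussian concentration give $\sup_h|(P_m-P)\sigma_h|\le C\varepsilon$. Also $P\sigma_h=1/\sqrt{2\pi}$.

**Clipping.** Put $z_j=\pi_jh-\pi_{j-1}h$, so $|z_j|\le3\cdot2^{-j}$, and put $H_j=9\cdot2^{-j}\sqrt\ell$. A standard normal $Z$ satisfies
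$$\mathbb E\exp\big((|Z|-3\sqrt\ell)_+^2/4\big)\le1+1/m.$$
So $(|Z|-3\sqrt\ell)_+^2$ has mean at most $4/m$, and a sum of $m$ independent copies exceeds $4x$ with probability at most $e^{1-x}$. Take $x=CD4^j$. Together with (a), this gives, for all $h$ and $j\le J'$,
$$\big\|(|\langle\cdot,z_j\rangle|-H_j)_+\big\|_\mu\le C\varepsilon,\qquad\|\langle\cdot,h-\pi_{J'}h\rangle\|_\mu\le C\varepsilon. \tag{8}$$

**Part (c).** A gate separates $\pi_jh$ from $\pi_{j-1}h$ with probability at most $C2^{-j}$. By Bernstein's inequality, at most $C(2^{-j}m+D4^j)$ gates do so. For $j\le J$ we have $D4^j\le2^{-j}m$, which proves the first claim.

For the second, write
$$y-V\pi_Jh=\sum_{J<j\le J'}Vz_j+V(h-\pi_{J'}h)+(y-Vh)$$
and clip the entries of $Vz_j$ to $[-H_j,H_j]$. By (8), the right side is $y'+y''$ with $\max_k|y'_k|\le H_J$ and $|y''|\le C\varepsilon\ell\sqrt m$. Gate $k$ can differ only if $|\langle w_k,\pi_Jh\rangle|\le2H_J$ or $|y''_k|>H_J$. By Bernstein's inequality, the first case occurs for at most $C(H_Jm+D4^J)$ indices. The second occurs for at most $C\varepsilon^2\ell^2m/H_J^2$ indices. Since $H_J\asymp\delta\sqrt\ell$ and $\varepsilon^2=\delta^3$, both counts are at most $C\delta\ell m$.

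**Part (d).** Let $Z_j(w)=\dot\sigma(\langle w,\pi_jh\rangle)\dot\sigma(\langle w,\pi_jh'\rangle)$. The difference $Z_j-Z_{j-1}$ is bounded by one and has second moment at most $C2^{-j}$. Bernstein's inequality gives
$$|(P_m-P)Z_J|\le C\sum_{j=0}^J\big(\varepsilon2^{j/2}+\varepsilon^24^j\big)\le C\delta.$$
Now use (3) and $|\angle(\pi_Jh,\pi_Jh')-\angle(h,h')|\le C\delta$.

**Part (b).** We first show that any fixed $Z\in L^2(P)$ satisfies, with $0/0=0$,
$$\mathbb E\exp\Big(\frac{m\,((P_m-P)Z)^2}{8\,\mu(Z^2)}\Big)\le\sqrt2. \tag{9}$$
Take independent copies $w_k'$ of the rows. Let $U$ be the sum of the differences $Z(w_k)-Z(w_k')$, and let $Y$ be the sum of their squares. Given their absolute values, $U/\sqrt Y$ is a normalized Rademacher sum, so $\mathbb Ee^{U^2/(4Y)}\le\sqrt2$. Let $\mathbb E'$ average over the copies. Then $\mathbb E'U=m(P_m-P)Z$, $\mathbb E'Y\le2m\mu(Z^2)$ and $(\mathbb E'U)^2\le\mathbb E'[U^2/Y]\,\mathbb E'Y$. Jensen's inequality gives (9).

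By homogeneity, assume $\sum_i|a_i|=1$. Let $\varphi_{j,h}$ be $\sigma_{\pi_jh}-\sigma_{\pi_{j-1}h}$ clipped to $[-H_j,H_j]$, and set
$$\tilde f=\sum_ia_i\sum_{j=0}^{J'}\varphi_{j,h_i}.$$
Since $\sigma$ is 1-Lipschitz, (8) gives $\|f-\tilde f\|_\mu\le C\varepsilon\ell$. By (a), $\|f\|_\mu\le C$. It therefore suffices to prove (b) for $\tilde f$. We have $|\tilde f|\le C\sqrt\ell$ pointwise and $\rho:=\|\tilde f\|_\mu\le C$. We may assume $\rho>0$.

Let $p_j\asymp4^{-j}$ be a probability vector on $\{0,\dots,J'\}$. Call the functions $\pm\varphi_{j,h}/p_j$ *atoms of level $j$*, and give each the cost $C_1D4^j$. For $C_1$ large, the sum of $e^{-\text{cost}}$ over all atoms is at most $1/2$. Give a finite nonempty sequence of atoms the sum of their costs. The sum of $e^{-\text{cost}}$ over all such sequences is then at most one. Sum (9) with these weights and apply Markov's inequality. With high probability, the averages $y,y'$ of any two sequences satisfy
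$$|(P_m-P)(yy')|^2\le\frac8m\big(\text{cost}+\text{cost}'+D\big)\,\mu(y^2y'^2). \tag{10}$$

Fix $V$ in this event, and fix $f$. Draw $i$ with probability $|a_i|$ and, independently, $j$ with probability $p_j$. The random atom $\xi=\operatorname{sign}(a_i)\varphi_{j,h_i}/p_j$ satisfies
$$\mathbb E\xi=\tilde f,\qquad\mathbb E\xi^2\le\sum_jH_j^2/p_j\le C\ell^2\ \text{ pointwise},\qquad\mathbb E\,\text{cost}(\xi)\le CD\ell.$$
Let $y,y'$ be independent averages of $k$ independent copies of $\xi$. Then $\mathbb E[yy']=\tilde f^2$ and $\mathbb Ey^2\le\tilde f^2+C\ell^2/k$ pointwise. By (10) and Cauchy–Schwarz,
$$|(P_m-P)\tilde f^2|\le C\varepsilon\sqrt{k\ell}\,\big\|\tilde f^2+C\ell^2/k\big\|_\mu\le C\varepsilon\sqrt{k\ell}\,\big(\rho\sqrt\ell+\ell^2/k\big).$$
For $k=\lceil1/\rho\rceil$, this is at most $C\varepsilon\ell^{5/2}\rho^{1/2}$. Part (b) now follows from the first inequality in
$$\max(x,y)^{1/2}\,|x^{3/2}-y^{3/2}|\le|x^2-y^2|\le\tfrac43\max(x,y)^{1/2}\,|x^{3/2}-y^{3/2}|, \tag{11}$$
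which holds for all $x,y\ge0$. ∎

### A.4 Gaussian Process (Theorem 3.1)

#### A cone containing all graphs

Let $\mathcal C_1=\mathbb R^{d+1}$ and $\psi_l(h)=(\sigma_w\sigma(V^lh)/\sqrt m,\,0)$. Let $\mathcal C_{l+1}$ be the convex cone generated by $\psi_l(\mathcal C_l)$ and $e=(0,\dots,0,1)$. Let $S_l$ be the set of unit vectors in $\mathcal C_l$. Since $A\ge0$, every graph has $h_i^l\in\mathcal C_l$. The set $S_l$ depends only on $V^1,\dots,V^{l-1}$.

We claim that $\omega(S_l)\le C\sqrt D$ with high probability. This is clear for $l=1$. If it holds for $l$, apply Lemma A.1 to $(S_l,V^l)$ conditionally on the earlier layers. A vector in $S_{l+1}$ has the form $\sum_r\alpha_r\psi_l(h_r)+\alpha_0e$, with $h_r\in S_l$ and nonnegative coefficients. Its last coordinate gives $\alpha_0\le1$. Its inner product with $(\mathbf 1/\sqrt m,0)$, together with part (a), gives $\sum_r\alpha_r\le4/\sigma_w$. Hence
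$$\omega(S_{l+1})\le C\omega(\psi_l(S_l))+1\le C\omega(S_l)+1.$$
The last step is Sudakov–Fernique, since $\psi_l$ is $C$-Lipschitz and fixes zero. This proves the claim. From now on, Lemma A.1 is in force at every hidden layer.

#### Stability of one layer

For positive semidefinite matrices, write $K'\approx_\eta K$ if
$$\big|(a^TK'a)^{3/4}-(a^TKa)^{3/4}\big|\le\eta\Big(\sum_i|a_i|K_{ii}^{1/2}\Big)^{3/2}\qquad\text{for all }a.$$
For $\eta\le c$ this relation has the following properties, with constants independent of the matrix size.

1. Taking $a=e_i$ gives $K'_{ii}=(1+O(\eta))K_{ii}$. So zero rows coincide and can be deleted, and the relation is transitive up to a constant factor in $\eta$.
2. It is preserved when both matrices are conjugated by the same positive diagonal matrix. Conjugating only one by a diagonal matrix $I+O(\eta)$ changes $\eta$ by a constant factor. This follows from the triangle inequality for the seminorm $(a^TKa)^{1/2}\le\sum_i|a_i|K_{ii}^{1/2}$.
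3. If $K_1'\approx_\eta K_1$ and $K_2'\approx_\eta K_2$, then $K_1'+K_2'\approx_{2\eta}K_1+K_2$, by concavity of $x^{3/4}$.

By the first two properties, the correlation matrices satisfy $R'\approx_{C\eta}R$. For $a=e_i\pm e_j$, the values of $(a^TRa)^{1/2}$ are twice the cosine and twice the sine of $\frac12\arccos R_{ij}$. Using $|x-y|^{3/2}\le|x^{3/2}-y^{3/2}|$ for the second bound, we obtain
$$|K'_{ij}-K_{ij}|\le C\eta\,(K_{ii}K_{jj})^{1/2},\qquad|\arccos R'_{ij}-\arccos R_{ij}|\le C\eta^{2/3}. \tag{12}$$

**Lemma A.2.** *If $K'\approx_\eta K$ and $\eta\le c$, then $\Phi(K')\approx_{C\eta}\Phi(K)$.*

*Proof.* By (3) and property 2, it suffices to prove $\kappa(R')\approx_{C\eta}\kappa(R)$, with $\kappa$ applied entrywise. Put $\Delta=R'-R$, $R_t=R+t\Delta$ and $\eta_t=C\eta(t(1-t))^{-1/4}$ for $0<t<1$. Since $R_t\succeq t(1-t)(R+R')$, inequality (11) gives
$$|a^T\Delta a|\le\eta_t\,\|a\|_1^{3/2}(a^TR_ta)^{1/4}\qquad\text{for all }a.$$

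Fix $a$ with $\|a\|_1=1$. For $k\ge1$, apply this bound to $a\odot g$, where $g\sim N(0,R_t^{\odot(k-1)})$. Take expectations and use Hölder's inequality with $\mathbb E\|a\odot g\|_1^2\le1$. This gives
$$\big|a^T(\Delta\odot R_t^{\odot(k-1)})a\big|\le\eta_t\,q_k(t)^{1/4},\qquad q_k(t):=a^TR_t^{\odot k}a\ge0.$$
The function $q(t)=a^T\kappa(R_t)a=\sum_kc_kq_k(t)$ can be differentiated termwise, because $\sum_kkc_k<\infty$. Hölder's inequality gives
$$|q'(t)|\le\eta_t\sum_kkc_kq_k(t)^{1/4}\le\eta_t\Big(\sum_kk^{4/3}c_k\Big)^{3/4}q(t)^{1/4}.$$
The series converges since $c_k\le Ck^{-5/2}$. Integrate the derivative of $(q+x)^{3/4}$ and let $x\downarrow0$. We obtain $|q(1)^{3/4}-q(0)^{3/4}|\le C\eta$. ∎

*Proof of Theorem 3.1.* We show by induction that every graph satisfies
$$\hat K^l\approx_{C\varepsilon\ell^{5/2}}K^l. \tag{13}$$
Below, $\approx$ always has a parameter of this order. For $l=1$ the two matrices are equal.

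Assume (13) for $l$. By Lemma A.1(b) and homogeneity, the Gram matrix of the vectors $\sigma(V^lh_j^l)/\sqrt m$ is $\approx\Phi(\hat K^l)$. By Lemma A.2, it is $\approx\Phi(K^l)$. By property 3, the Gram matrix $\hat\Lambda^l$ of the $g_j^l$ is $\approx\Lambda^l$. Finally, $\hat K^{l+1}=A\hat\Lambda^lA^T$, and (4) gives
$$\sum_j|(A^Ta)_j|(\Lambda^l_{jj})^{1/2}\le C\sum_i|a_i|s_i^{l+1}.$$
This proves (13) for $l+1$. The theorem follows from (12). ∎

### A.5 Graph Neural Tangent Kernel (Theorem 3.2)

Fix $l<L$ and put $Q(\Sigma,\Sigma')=M(\Sigma)^TM(\Sigma')/m$. With high probability, $\|V^r\|\le C\sqrt m$ for all $r\le L$, and then $\|Q\|\le C/m$.

**Lemma A.3.** *With high probability, all tuples $\Sigma,\Sigma'$ of diagonal 0-1 matrices satisfy*
$$\operatorname{tr}Q(\Sigma,\Sigma')=\prod_{r=l}^{L-1}\frac{\sigma_w^2\operatorname{tr}(\Sigma^r\Sigma'^r)}m+O(m^{-1/2}).$$

*Proof.* For $l=L-1$ this is exact. For $l<L-1$, fix deterministic tuples. Let $M_+,M_+'$ be the products that start at layer $l+1$, and let $\bar w_k$ be the columns of $\bar W^{l+1}$. Then
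$$\operatorname{tr}M^TM'=\sigma_w^2\sum_k(\Sigma^l\Sigma'^l)_{kk}\,\bar w_k^TM_+'M_+^T\bar w_k.$$
Condition on $W^{l+2},\dots,W^{L-1}$, with norms at most $C\sqrt m$. The right side is a quadratic form in the entries of $W^{l+1}$, with Frobenius norm at most $C$ and operator norm at most $C/m$. Its mean is $\sigma_w^2\operatorname{tr}(\Sigma^l\Sigma'^l)\operatorname{tr}(M_+^TM_+')/m$.

Hanson–Wright with $x=3Lm$ bounds the deviation by $C\sqrt m$. This choice of $x$ allows a union bound over all pairs of tuples, of which there are at most $4^{Lm}$. Divide by $m$ and induct downwards on $l$. ∎

Given $h^r\in S_r$ for $l\le r<L$, call $\Sigma$ *admissible* for $(h^r)$ if $\Sigma^r=\operatorname{diag}\dot\sigma(y^r)$ with $|y^r-V^rh^r|\le C_0\sqrt D$.

**Lemma A.4.** *With high probability, whenever $\Sigma$ is admissible for $(h^r)$ and $\Sigma'$ is admissible for $(h'^r)$,*
$$v^TQ(\Sigma,\Sigma')v=\prod_{r=l}^{L-1}\sigma_w^2\,\frac{\pi-\angle(h^r,h'^r)}{2\pi}+O(\delta\ell^2).$$

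*Proof.* By Lemmas A.3 and A.1(c),(d), the trace of $Q$ equals the product up to $O(\delta\ell)$. It remains to compare $v^TQv$ with the trace. Condition on the hidden layers, of which $v$ is independent.

Let $Q_j$ be built from the gates $\chi(\pi_jh^r)$ and $\chi(\pi_jh'^r)$, and let $Q_{-1}=0$. Changing one gate changes $Q$ by a matrix of rank at most one. So $Q_j-Q_{j-1}$ has rank at most $C2^{-j}m$ and norm at most $C/m$. It takes at most $\exp(CD4^j)$ values. By Hanson–Wright with $x=CD4^j$, its quadratic form differs from its trace by at most $C(\varepsilon2^{j/2}+\varepsilon^24^j)$. The sum over $0\le j\le J$ is $O(\delta)$.

The remainder $Q-Q_J$ has rank at most $C\delta\ell m$. It is determined by the net points and the flipped gates, so it takes at most
$$\exp(CD4^J)\,(2Lm)^{C\delta\ell m}\le\exp(C\delta\ell^2m)$$
values. Hanson–Wright with $x=C\delta\ell^2m$ bounds its deviation by $C\delta\ell^2$. ∎

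*Proof of Theorem 3.2.* By (13), $|h_i^l|\asymp s_i^l$. We claim that for $\theta\in\mathcal B$,
$$|h_i^l(\theta)-h_i^l|\le C\varepsilon s_i^l,\qquad|F_i^l(\theta)-F_i^l|\le C\sqrt D\,s_i^l. \tag{14}$$
The first difference is zero for $l=1$. The first bound implies the second, because $F_i^l=V^lh_i^l$ and $\|V^l(\theta)\|\le C\sqrt m$. The second implies the first at layer $l+1$, by (4). This proves the claim.

Now compare (6) with (7). A path with $A_ps^l_{p_l}=0$ contributes nothing to either sum. On every other path, (4) gives $s^r_{p_r}>0$ for all $r\ge l$. By (14), $\Sigma_p(\theta)$ is then admissible for the directions $h^r_{p_r}/|h^r_{p_r}|$, if $C_0$ is large enough.

With the gates held fixed, resetting the weights in $\beta_p(\theta)$ to their initial values changes it by $O(\varepsilon)$. By (12) and (13), the angle between $h^r_{p_r}$ and $h^r_{q_r}$ is within $C\delta\ell^{5/3}$ of the angle determined by $K^r$. Lemma A.4 and (3) therefore give
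$$\langle\beta_p(\theta),\beta_q(\theta')\rangle=\prod_{r=l}^{L-1}\dot\Lambda^r_{p_rq_r}+O(\delta\ell^2).$$
Theorem 3.1 and (14) give
$$\langle h^l_{p_l}(\theta),h^l_{q_l}(\theta')\rangle=K^l_{p_lq_l}+O(\varepsilon\ell^{5/2})\,s^l_{p_l}s^l_{q_l}.$$
Since $\varepsilon\ell^{5/2}\le\delta\ell^2$, corresponding terms of (6) and (7) differ by at most $C\delta\ell^2A_pA_qs^l_{p_l}s^l_{q_l}$. Summing with (5) finishes the proof. ∎

### A.6 Lower bound (Theorem 3.3)

In this section constants may depend on $d$, and all events have probability $1-o(1)$. The letter $\tau$ denotes a quantity of the form $\ell^{-C}$, whose exponent may increase at each layer. Put $k=\lceil\frac34\log_2m\rceil$ and $N=2^k$.

**Lemma A.5.** *Fix at most $N$ vectors $h_i$ with norms in $[c,C]$ and $\sin^2\angle(h_i,h_j)\ge\ell^{-C}$ for $i\ne j$. With probability $1-o(1)$, the Gram matrix of the vectors $\sigma(Vh_i)/\sqrt m$ is $\succeq\tau I$.*

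*Proof.* Let $R$ be their correlation matrix. There is an even integer $r$, bounded by a power of $\ell$, with $|R_{ij}|^r\le1/(2N)$ for $i\ne j$. Then $\kappa(R)\succeq c_rR^{\odot r}\succeq c_rI/2$. So the vector $\xi=(\sigma_{h_i}(w))_i$ satisfies $\mathbb E\xi\xi^T\succeq4\tau I$ for a suitable $\tau$.

The event $|\xi|^2>CN\ell$ has probability at most $m^{-10}$. Discarding it changes $\mathbb E\xi\xi^T$ by $O(Nm^{-5})$. Matrix Chernoff for the truncated summands gives the claim, with failure probability at most $N\exp(-c\tau m/(N\ell))$. ∎

**The graph.** The nodes form levels $0,\dots,L$. Each node above level $0$ aggregates from the level below, with weights summing to one. A *copy* of a node aggregates from that node alone.

- Level $0$ has nodes $r=0,\dots,k$, with self-loops and features $x_r=(\cos\frac rk,\sin\frac rk,0,\dots,0)$. All other nodes have feature $x_0$.
- Level $1$ consists of copies of level $0$.
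- Level $2$ has one node for each $B\subset\{1,\dots,k\}$. It averages the level $1$ nodes in $B\cup\{0\}$.
- Each of the levels $3,\dots,L-2$, if any, consists of copies of the preceding one.
- Level $L-1$ has two nodes $p,p'$, with weight vectors $\mathbf 1/N$ and $\mathbf 1/N+b$. We choose $b$ below.
- Level $L$ has copies $u,u'$ of $p,p'$.

By (4), $s_i^l\asymp1$ for nodes $i$ of level $l\ge1$. By Theorem 3.1 with $D=\ell$, also $|h_i^l|\asymp1$. For the nodes up to level $L-2$, and for $p$, this event depends only on the layers before $l$. We may therefore condition on it when using $V^l$.

**Many independent directions.** The vectors $h^1$ of level $1$ have pairwise angles with sine at least $c/k$. By Lemma A.5, the Gram matrix of their $g^1$ is $\succeq\tau I$.

For $B\ne B'$ and any real $x$, we have $|\mathbf 1_{B\cup\{0\}}-x\mathbf 1_{B'\cup\{0\}}|^2\ge1/2$. So at level $2$, the squared distance from $h^2_B$ to the line through $h^2_{B'}$ is at least $\tau/(2(k+1)^2)$, and Lemma A.5 applies again. It also applies at every copy level, because a Gram matrix $\succeq\tau I$ keeps each vector at squared distance at least $\tau$ from the span of the others.

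Let $\mathcal G$ have as columns the $N$ vectors $g^{L-2}$ of level $L-2$. We have shown $\mathcal G^T\mathcal G\succeq\tau I$. Fix this $\tau$ and condition on $V^1,\dots,V^{L-2}$.

**Choice of $b$.** Put $h=h_p^{L-1}=\mathcal G\mathbf 1/N$. Let $\Omega$ be the restriction of $\Lambda^{L-2}+\dot\Lambda^{L-2}\odot\Theta^{L-2}$ to level $L-2$. It is positive semidefinite, does not depend on $b$, and has trace at most $CN$.

Let $U\subset\mathbb R^N$ be the orthogonal complement of $\mathbf 1$, $\mathcal G^Th$ and the top $N/4$ eigenvectors of $\Omega$. Then $q=\dim U\ge N/2$, and $b^T\Omega b\le C|b|^2$ on $U$. Choose $E\in\mathbb R^{N\times q}$ with range $U$ such that $\mathcal GE$ has orthonormal columns. Then $\|E\|\le\tau^{-1/2}$.

Write $V=V^{L-1}$. Since the columns of $\mathcal GE$ are orthogonal to $h$, the matrix $\Gamma=V\mathcal GE$ is standard Gaussian and independent of $(Vh,v)$. Set
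$$t=(\tau/m)^{1/3}/\ell,\qquad I=\{r:\ 0<(Vh)_r<t,\ |v_r|\ge1\}.$$
Then $|I|\asymp tm=o(q)$. So the submatrix $\Gamma_I$ with rows in $I$ has least singular value at least $c\sqrt N$. The minimum norm solution of $\Gamma_Iy=-2t\mathbf 1$ thus satisfies $|y|\le Ct\sqrt{tm/N}$.

By rotation invariance, the direction of $y$ is uniform on the sphere. Hence $b=Ey$ satisfies
$$\max_i|b_i|\le C\|E\|\,|y|\sqrt{\ell/N}\le\frac CN\Big(\frac{t^3m\ell}\tau\Big)^{1/2}\le\frac1N.$$
Since $b\perp\mathbf 1$, the vector $\mathbf 1/N+b$ is a probability vector, as required.

**Comparison of the kernels.** For $r\in I$, neuron $r$ of layer $L-1$ has strictly positive preactivation at $p$ and strictly negative preactivation at $p'$. The gradients of $f_u$ and $f_{u'}$ with respect to row $r$ of $V$ are therefore $\sigma_wv_rh/\sqrt m$ and $0$. Thus
$$|\nabla f_u-\nabla f_{u'}|^2\ge c|I|/m\ge ct. \tag{15}$$

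For the limiting kernel,
$$\Theta^{L-1}_{pp}-2\Theta^{L-1}_{pp'}+\Theta^{L-1}_{p'p'}=b^T\Omega b\le C/N.$$
The same bound holds for $K^{L-1}\preceq\Theta^{L-1}$, and then for $\Lambda^{L-1}$ because $\sigma$ is Lipschitz. The limiting angle between $p$ and $p'$ is at most $CN^{-1/2}$. By (3), the entries of $\dot\Lambda^{L-1}$ on $\{p,p'\}$ equal $\sigma_w^2/2+O(N^{-1/2})$. So (1) gives
$$\Theta^L_{uu}-2\Theta^L_{uu'}+\Theta^L_{u'u'}\le CN^{-1/2}\le Cm^{-3/8}=o(t). \tag{16}$$
By (15) and (16), one of the three entries has error at least $ct$. Since $s_u,s_{u'}\asymp1$, this proves the row-stochastic case.

**Forests.** Keep $m$ and the weights fixed. Unfold $u$ and $u'$ into two rooted trees of depth $L+1$, in which every vertex of depth at most $L$ has degree $\nu$. Each vertex has a type, which is a node of the graph above, and carries that node's feature. The children of a vertex of type $i$ have types in the support of row $i$, in proportions $A_{ij}+O(1/\nu)$.

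For a vertex of depth less than $L$, the Kipf–Welling row is uniform on the vertex and its neighbours. The parent and the self-loop have total weight $O(1/\nu)$. Let $\nu\to\infty$. By induction on $l$, the vectors $h^l$ and the entries of $K^l$ and $\Theta^l$ at depth $L-l$ converge uniformly to those of their types. Here (3) is continuous because the variances are positive. The preactivations used in (15) are nonzero, so the gradient rows indexed by $I$ also converge. Hence (15) and (16) persist for large $\nu$. ∎

**Necessity of the hypotheses.** Suppose first that negative entries are allowed, and $d\ge2$. Take more distinct inputs on the arc above than the network has parameters, and copy them up to level $L-1$. The first step in the proof of Lemma A.5, with $r$ large, shows inductively that $\Lambda^{l}$ is positive definite on level $l\geq 1$. The gradient at a final node is linear in its aggregation weights, so some nonzero signed weights make it vanish. At that node the empirical kernel is zero, while $\Theta^L_{ii}\ge s_i^2>0$.

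Suppose next that $m\le d$. Almost surely there is an $x$ with $W^1x=-\mathbf 1$. Take one node with a self-loop and feature $\rho x$, and let $\rho\to\infty$. All first-layer gates close, so the empirical kernel stays bounded while $s_i\to\infty$.

### A.7 Gradient Descent (Corollary 3.4)

Write $\Theta=\Theta^L$ and $s=\max_{a\in T}s_a$. We may assume $\gamma\le1$ by (2). Then $|\nabla f_a|\le Cs$ on $\mathcal B$ for $a\in T$.

Suppose that up to step $k$ the iterates lie in $\mathcal B$ and the residual bound holds. Then
$$|\theta_{k+1}-\theta_0|\le C\alpha s\sqrt N\sum_{j\le k}|r_j|\le Cs\sqrt N\,|r_0|/\lambda\le\sqrt D,$$
so the segment $[\theta_k,\theta_{k+1}]$ lies in $\mathcal B$.

Along this segment all preactivations are piecewise polynomial. One that vanishes on an interval has zero derivative there, so the chain rule with $\dot\sigma(0)=0$ holds almost everywhere. Integrating and applying Theorem 3.2 gives, for every node $i$,
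$$f_i(\theta_{k+1})-f_i(\theta_k)=-\alpha\sum_{a\in T}(\Theta_{ia}+E^k_{ia})\,r_{k,a},\qquad|E^k_{ia}|\le\gamma s_is. \tag{17}$$
Since $\|E^k_{TT}\|\le\gamma Ns^2\le\lambda/2$, we get $|r_{k+1}|\le(1-\alpha\lambda/2)|r_k|$. This closes the induction, and $\alpha\sum_k|r_k|\le2|r_0|/\lambda$.

The difference $e_k=f_T(\theta_k)-\bar f_{T,k}$ satisfies $e_0=0$ and $e_{k+1}=(I-\alpha\Theta_{TT})e_k-\alpha E^k_{TT}r_k$. Therefore $\alpha\sum_k|e_k|\le2\gamma\zeta|r_0|/\lambda$. Summing (17) and using $|\Theta_{ia}|\le Cs_is$ gives
$$|f_i(\theta_k)-\bar f_{i,k}|\le Cs_is\sqrt N\,\alpha\sum_j(|e_j|+\gamma|r_j|)\le C\gamma s_is\sqrt N\,(1+\zeta)|r_0|/\lambda.$$
Finally, $s\sqrt N=\sqrt{\zeta\lambda}$, and $\zeta\ge c$ because $\lambda\le Cs^2$. ∎

### A.8 Skip-Concatenate Connections (Corollary 3.5)

Four steps of the proof change.

1. Inequality (4) holds because $\Lambda^l_{jj}=3\sigma_w^2(s_j^l)^2/4+\sigma_b^2$ and $\Lambda^l\succeq\sigma_w^2s^l(s^l)^T/(4\pi)+\sigma_b^2\mathbf{11}^T$.
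2. The cones are built from $\psi_l(h)=\sigma_w(\sigma(V^lh),V^lh,0)/\sqrt{2m}$. This map is $C$-Lipschitz, and its first $m$ coordinates bound $\sum_r\alpha_r$ as before.
3. Apply Lemma A.1 to $S_l\cup(-S_l)$. Since $\langle\cdot,h\rangle=\sigma_h-\sigma_{-h}$, part (b) shows that the Gram matrix of the vectors $V^lh_j^l/\sqrt m$ is $\approx\hat K^l$. Property 3 then gives (13).
4. In $M(\Sigma)$, each $\Sigma^r$ is replaced by the $m\times2m$ matrix $(\Sigma^r,I)/\sqrt2$. The norm and rank bounds are unchanged. In Lemma A.3, $\operatorname{tr}(\Sigma^r\Sigma'^r)$ becomes $(\operatorname{tr}(\Sigma^r\Sigma'^r)+m)/2$, which produces the stated $\dot\Lambda^r$.

With these replacements, the rest of A.4, A.5 and A.7 applies as written. ∎
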